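# Every fixed order of the Lasserre hierarchy gives the bound three for the Kneser graphs K(2r+k, r) with r large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gvozdenović and Laurent introduced a hierarchy of semidefinite lower bounds converging to the chromatic number, and tested relaxations of its second member on Hamming graphs and Kneser graphs. On several small Kneser graphs these bounds recover the value that Lovász obtained by topological methods. We show that this does not persist. For any fixed order $s$ and any fixed $k\ge1$, the bound of order $s$ equals $3$ on the Kneser graph $K(2r+k,r)$ for all large $r$, although the chromatic number is $k+2$. More generally, consider the Hamming graph joining binary words of length $n$ at distance at least $n-k$. If $q\ge3$ is odd and $\log n\ge Ckq^2s^{15}$, where $C$ is an absolute constant, then the Lasserre relaxation of order $s$ cannot exclude a homomorphism from this graph to the cycle of length $q$. The proof combines an explicit moment matrix for Borsuk graphs with a dimension reduction that preserves positive semidefiniteness.

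**Key words.** chromatic number, Lasserre hierarchy, semidefinite programming, Kneser graph, Hamming graph, graph homomorphism

## 1. Introduction

A graph $G$ is $t$-colorable precisely when the Cartesian product $K_t\square G$ has a stable set of size $|V(G)|$. Replacing the stability number by Lasserre's upper bound $\mathrm{las}^{(s)}$ of order $s$ [13], Gvozdenović and Laurent [7] obtained the parameters

$$\Psi^{(s)}(G):=\min\{t\in\mathbb N \mid \mathrm{las}^{(s)}(K_t\square G)=|V(G)|\}. \tag{1.1}$$

They satisfy

$$\lceil\overline\vartheta(G)\rceil=\Psi^{(1)}(G)\le\Psi^{(2)}(G)\le\dots\le\chi(G), \tag{1.2}$$

and they reach $\chi(G)$ when $s$ is large enough. Unlike the theta number $\overline\vartheta(G)$ and its usual strengthenings, they can exceed the fractional chromatic number $\chi^*(G)$.

The natural test of this feature is the Kneser graph $K(n,r)$, whose nodes are the $r$-subsets of an $n$-set, disjoint sets being adjacent. Here $\chi^*=n/r$, whereas $\chi=n-2r+2$ by Lovász's theorem [14]. The graph $K(n,r)$ is a subgraph of $H^+(n,2r)$, where the Hamming graph $H^+(n,d)$ joins binary words of length $n$ at distance at least $d$.

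The computations in [8] are encouraging for both families. A bound lying below $\Psi^{(3)}$, denoted there by $\Psi_{\ell_{\ge0}}$, gives the exact value $4$ for $K(2r+2,r)$ with $r=2,3,4,5$, and it gives $5$ for $H^+(10,8)$. One may thus ask whether some fixed order, possibly depending on $k$, determines $\chi(K(2r+k,r))$ for all $r$.

We show that for large $r$ it does not even prove that four colors are needed. Our main result is stated in terms of *pseudo-homomorphisms* of order $s$. These are the feasible solutions of the Lasserre relaxation of the homomorphism problem (see Section 2.1).

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $s,k\ge1$ be integers, let $q\ge3$ be odd, and assume that*

$$\log n\ge Ckq^2s^{15}. \tag{1.3}$$

*Then $H^+(n,n-k)$ has a pseudo-homomorphism of order $s$ to the cycle $C_q$.*

**Corollary 1.2.** *If $s,k\ge1$ and $\log n\ge9Cks^{15}$, then $\Psi^{(s)}(G)=3$ for every nonbipartite subgraph $G$ of $H^+(n,n-k)$. If moreover $n=2r+k$, then*

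$$\Psi^{(s)}(K(n,r))=3,\qquad\text{while}\qquad\chi(K(n,r))=k+2.$$

**Corollary 1.3.** *For all $s,t\ge1$ and every nonbipartite graph $F$, some Kneser graph with chromatic number larger than $t$ has a pseudo-homomorphism of order $s$ to $F$.*

Let us compare these statements with earlier work. Kauers, O'Donnell, Tan and Zhou [10] considered the Hamming graphs with a single even distance $(1-\gamma)n$, for fixed $0<\gamma\le1/4$. They showed that a fixed order certifies that the chromatic number of these graphs tends to infinity. Corollary 1.2 shows the opposite behavior when the distance is very close to $n$. Sum-of-squares lower bounds for coloring random graphs are given in [11]. The proof complexity of Lovász's theorem has been studied in propositional systems [1, 9]. We know of no earlier result showing that an order depending only on $k$ is insufficient for $K(2r+k,r)$.

It has recently been announced that coloring a 3-colorable graph with any constant number of colors is NP-hard [17]. Such a result predicts unbounded gaps on the graphs produced by a reduction, but gives no information about a prescribed family like the Kneser graphs. Brakensiek and Guruswami [4] conjectured the same hardness with $K_3$ replaced by any nonbipartite graph; see [12] for topological results on this conjecture. Ciardo and Živný [5] proved that the basic semidefinite relaxation, combined with linear equations over the integers, does not solve these problems. Corollary 1.3 rules out every fixed order of the Lasserre hierarchy, without any complexity assumption.

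The proof of Theorem 1.1 has three steps. First, we construct an explicit pseudo-homomorphism from a Borsuk graph of bounded dimension to $C_q$. Second, we map the Hamming graph to a sphere whose dimension depends only on $s$. For large $k$ no true homomorphism of this kind exists, and we use a signed measure instead. Third, we restore positivity. We show that the signed measure can be confined to a small random set of words, which polynomials of low degree are unable to locate.

Some ingredients have known antecedents. The choice of signs in Section 3.2 is in the spirit of the constructions of Grigoriev [6] and Schoenebeck [19] for parity constraints. Representing consistent local distributions by a signed measure is a standard idea (see [2]), which we adapt to Lipschitz maps. The use of Markov's inequality in Lemma 5.4 goes back to Nisan and Szegedy [16], and the superposition of overlapping perturbations was suggested by the treatment of fractional block sensitivity in [3].

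**Contents of the paper.** Section 2 defines pseudo-homomorphisms and the dual certificates for their nonexistence. Section 3 treats Borsuk graphs, and Section 4 constructs the signed measure. The results for Hamming and Kneser graphs are proved in Section 5.

**Notation.** We write $\|\cdot\|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, and $a_+:=\max(a,0)$. Binary words are viewed as elements of $Q_n:=\{\pm1\}^n$. Given $k$, we let $d(x,y)$ be the Hamming distance divided by $k$ and rounded up. This is a metric, and adjacent nodes $x,y$ of $H^+(n,n-k)$ satisfy $d(x,-y)\le1$.

A map $f$ on a subset of $Q_n$ is *Lipschitz* if $\|f(x)-f(y)\|\le d(x,y)$ for all $x,y$. It is *odd* if $f(-x)=-f(x)$, and *even* if $f(-x)=f(x)$. For a vector $a$ and a number $u\ge0$, we denote by $[a]_u$ the vector obtained by clipping each coordinate of $a$ to $[-u,u]$. The distance to the empty set is $+\infty$, and the maximum of an empty family of nonnegative numbers is $0$.

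## 2. The relaxation and its dual

### 2.1. Pseudo-homomorphisms

Let $G,F$ be graphs. Two elements $(x,c),(x',c')$ of $V(G)\times V(F)$ *conflict* if $x=x'$ and $c\ne c'$, or if $xx'\in E(G)$ and $cc'\notin E(F)$. Consider vectors $y=(y_I)$ indexed by the subsets $I\subseteq V(G)\times V(F)$ of size at most $2s$, and the linear conditions

$$y_\emptyset=1,\qquad \sum_{c\in V(F)}y_{\{(x,c)\}}=1\quad(x\in V(G)),\qquad y_I=0\ \text{ if } I \text{ contains a conflict}. \tag{2.1}$$

We call $y$ a *pseudo-homomorphism of order $s$* if it satisfies (2.1) and its moment matrix $M_s(y):=(y_{I\cup J})_{|I|,|J|\le s}$ is positive semidefinite. A pseudo-homomorphism restricts to every subgraph of $G$. It extends by zeros to every supergraph of $F$.

For $F=K_t$ the conflicts are the edges of $K_t\square G$. A pseudo-homomorphism is then a feasible solution of value $|V(G)|$ for the program defining $\mathrm{las}^{(s)}(K_t\square G)$. No larger value is possible, as $K_t\square G$ is covered by $|V(G)|$ cliques. Hence its existence implies $\Psi^{(s)}(G)\le t$.

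### 2.2. Certificates of infeasibility

**Lemma 2.1.** *Let $G,F$ be finite graphs with no pseudo-homomorphism of order $s$ from $G$ to $F$. Then there are vectors $p_I$ ($|I|\le s$) in a Euclidean space such that*

$$\sum_{|I|,|J|\le s}\langle p_I,p_J\rangle\,y_{I\cup J}=-1\quad\text{for all } y \text{ satisfying (2.1)}. \tag{2.2}$$

*Proof.* The matrices $M_s(y)$ with $y$ as in (2.1) form a nonempty affine space disjoint from the positive semidefinite cone. These two sets have no common nonzero recession direction. Indeed, if $M_s(y)\succeq0$ and $y_\emptyset=0$, then the row indexed by $\emptyset$ vanishes. This row equals the diagonal, so $M_s(y)=0$.

The two sets can therefore be strongly separated [18, Corollary 11.4.1]. This gives a matrix $W\succeq0$ whose inner product with every matrix in the affine space is negative. That inner product is then constant on the affine space. Scale it to $-1$ and take a Gram decomposition of $W$. □

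## 3. Pseudo-homomorphisms for Borsuk graphs

For integers $D,w\ge1$, let $B(D,w)$ be the infinite graph with node set $\{p\in\mathbb R^D\mid\|p\|=w\}$, in which $p,p'$ are adjacent if $\|p+p'\|\le1$.

**Theorem 3.1.** *Let $q\ge3$ be odd and $w\ge20qs^2(2sD+1)^2$. Then $B(D,w)$ has a pseudo-homomorphism $y$ of order $s$ to $C_q$. Moreover, $y_{I\cup J}=\langle v_I,v_J\rangle$ for some vectors $v_I$ ($|I|\le s$) of length at most $1$ in a finite-dimensional space.*

We divide all points by $w$. The node set becomes $X:=\{p\mid\|p\|=1\}$, and adjacency means $\|p+p'\|\le1/w$. We realize $C_q$ on $\mathbb Z_q$, two elements being adjacent if they differ by $(q\pm1)/2$. Set $\eta:=1/(5s^2)$ and $K:=2sD+1$.

### 3.1. Local colorings

A *$\rho$-orientation* of $S\subseteq X$ is a map $\gamma:S\to\{\pm1\}$ such that

$$\gamma(p)=\epsilon\gamma(p')\quad\text{whenever } p,p'\in S,\ \epsilon\in\{\pm1\},\ \|p-\epsilon p'\|\le\rho .$$

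One exists if $|S|\rho<2$. Otherwise some cycle of at most $|S|$ of these conditions would be inconsistent. It would join a point $p$ to $-p$ by at most $|S|$ steps of length at most $\rho$, which is impossible.

An *orientation* means an $\eta$-orientation. The *clusters* of $S$ are the connected components of the relation $\min_\epsilon\|p-\epsilon p'\|\le\eta$ on $S$. Every set of at most $2s$ points has an orientation, unique up to changing the sign on some of its clusters.

Next we define a random function on $X$. For $\lambda=0,\dots,K-1$, let $W_\lambda$ be the set of points $p\in\mathbb R^D$ having a coordinate with $|p_i|\in\frac\eta2(\mathbb N+\lambda/K)$, where $\mathbb N=\{0,1,\dots\}$. Its complement consists of open boxes of diameter at most $\eta$. The union of such a box and its negative is a *cell of layer $\lambda$*. We keep only the finitely many cells meeting $X$. Two points of $S$ in a common cell lie in the same cluster.

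Attach an independent uniform bit $\xi_c\in\{0,1\}$ to every cell $c$, and set

$$h(p):=\sum_{\lambda=0}^{K-1}\xi_{c_\lambda(p)}\,\varphi_\lambda(p),\qquad\varphi_\lambda(p):=\min\Big(1,\frac{4K}\eta\,\mathrm{dist}(p,W_\lambda)\Big).$$

Here $c_\lambda(p)$ is the cell of layer $\lambda$ containing $p$, and the term is zero if $p\in W_\lambda$. The function $h$ is even. Each term has Lipschitz constant at most $4K/\eta$, because a segment joining two different boxes meets $W_\lambda$. Therefore

$$|h(p)-h(p')|\le\frac{4K^2}{\eta w}\le\frac1q\quad\text{for adjacent } p,p'. \tag{3.1}$$

Given an orientation $\gamma$ of $S$, assign to $p\in S$ the *phase* $\theta(p):=h(p)+\gamma(p)/2 \pmod 2$ and the color $\lfloor q\theta(p)/2\rfloor\in\mathbb Z_q$. Adjacent points have opposite signs $\gamma$. By (3.1), their phases differ by $1$, up to an error of at most $1/q$. So their colors differ by $(q\pm1)/2$, and the coloring is a homomorphism on $S$.

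**Lemma 3.2.** *Let $|S|\le2s$ and let $Z$ be a cluster of $S$. There is a set $E_Z$ of cells, each meeting $Z$, such that flipping the bits $\xi_c$ ($c\in E_Z$) has the same effect on the colors of $S$ as changing the sign of $\gamma$ on $Z$.*

*Proof.* The values defining the sets $W_\lambda$ are distinct multiples of $\eta/(2K)$. Hence each of the at most $2sD$ numbers $|p_i|$ ($p\in S$) is at distance less than $\eta/(4K)$ from at most one of them. As $K>2sD$, some layer $\lambda$ has $\varphi_\lambda=1$ on $S$.

Let $E_Z$ consist of the cells of this layer that meet $Z$. They meet no other cluster. Flipping their bits changes $h$ by $\pm1$ on $Z$ and does not change $h$ on $S\setminus Z$. □

For $I\subseteq X\times\mathbb Z_q$ with $|I|\le2s$, let $S(I)$ be the set of points occurring in $I$. Given an orientation $\gamma$ of a set containing $S(I)$, let $F_I^\gamma(\xi)$ be $1$ if $p$ receives color $c$ for all $(p,c)\in I$, and $0$ otherwise. Define

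$$y_I:=\mathbb E_\xi\,F_I^\gamma(\xi).$$

By Lemma 3.2 this does not depend on $\gamma$. Since the local colorings are homomorphisms, $y$ satisfies (2.1).

### 3.2. Positive semidefiniteness

For a set $A$ of cells, let $\widehat F(A):=\mathbb E_\xi\big[F(\xi)\prod_{c\in A}(-1)^{\xi_c}\big]$. Suppose that $\gamma$ orients a set $S\supseteq S(I)$ with $|S|\le2s$. By Lemma 3.2,

$$\text{changing the sign of }\gamma\text{ on a cluster } Z \text{ of } S \text{ multiplies }\widehat{F_I^\gamma}(A)\text{ by }(-1)^{|A\cap E_Z|}. \tag{3.2}$$

The factor in (3.2) does not depend on $I$. We remove this sign ambiguity separately for each $A$.

Suppose that some set of at most $s$ points of $X$ meets every cell of $A$. Fix such a set $S_A$ and a $(4s+1)\eta$-orientation $\gamma_A$ of it, which exists since $s(4s+1)\eta\le1$. Let $N_A$ be the set of points of $X$ within distance $2s\eta$ of $S_A\cup-S_A$. Put

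$$o_A(p):=\epsilon\gamma_A(z)\quad\text{if } z\in S_A,\ \epsilon\in\{\pm1\},\ \|p-\epsilon z\|\le2s\eta .$$

By the triangle inequality, $o_A$ is well defined and is an orientation of $N_A$. Every cluster of at most $2s$ points that meets a cell of $A$ is contained in $N_A$. Call an orientation of a set of at most $2s$ points *adapted to $A$* if it agrees with $o_A$ on all clusters meeting a cell of $A$. Adapted orientations always exist.

For $|I|\le s$ we define a vector $v_I$ indexed by the sets of cells. If some cell of $A$ misses $S(I)$, set $v_I(A):=0$. In this case $\widehat{F_I^\gamma}(A)=0$ for every $\gamma$. Otherwise set

$$v_I(A):=\widehat{F_I^\gamma}(A),\quad\text{where }\gamma\text{ is an orientation of } S(I)\text{ adapted to } A.$$

Two adapted orientations differ only on clusters $Z$ meeting no cell of $A$, and for these $A\cap E_Z=\emptyset$. So $v_I(A)$ is well defined, by (3.2).

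Let $|I|,|J|\le s$ and let $\gamma$ orient $S(I\cup J)$. We claim that

$$\widehat{F_I^\gamma}(A)\,\widehat{F_J^\gamma}(A)=v_I(A)\,v_J(A)\quad\text{for all } A.$$

Both sides vanish unless every cell of $A$ meets both $S(I)$ and $S(J)$. In the remaining case, (3.2) shows that the left side does not depend on $\gamma$. We may thus take $\gamma$ adapted to $A$. Its restrictions to $S(I)$ and $S(J)$ are then adapted too, and the claim follows.

Parseval's identity now gives $\langle v_I,v_J\rangle=\mathbb E[F_I^\gamma F_J^\gamma]=y_{I\cup J}$. In particular $|v_I|_2^2=y_I\le1$. This proves Theorem 3.1. □

## 4. A signed measure on Lipschitz maps

The next lemma reduces the dimension at the cost of positivity. Its two essential features are that the dimension $2s$ does not depend on $k$ or $w$, and that the total variation does not depend on $n$.

**Lemma 4.1.** *Let $s,k,w\ge1$ be integers and $n\ge32sw^2k$. There is a finitely supported signed measure $\mu$ on the odd Lipschitz maps $b:Q_n\to[-2w,2w]^{2s}$ with the following properties.*

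*(i) It has total mass $1$ and total variation at most $\Gamma:=2^{96s^2w^2k}$.*

*(ii) Its marginal on any set $S$ of at most $2s$ words is a probability measure, under which $\|b(x)\|=2w$ for all $x\in S$.*

*Proof.* Projection onto the first $32sw^2k$ coordinates is odd and does not increase $d$. We may therefore assume $n=32sw^2k$. Call $S\subseteq Q_n$ *small* if it is a union of at most $2s$ antipodal pairs.

We first define the marginals. The linear span of a small set $S$ has dimension at most $2s$. Let $O$ be a uniformly random linear isometry from this span into $\mathbb R^{2s}$. For $x\in S$, take the vector $2w\sqrt{2s/n}\,Ox$, round its coordinates towards zero to integers, and clip them to $[-2w,2w]$. Call the result $b(x)$, and let $\nu_S$ be the law of $b$.

Before rounding, each vector has Euclidean length $2w\sqrt{2s}$, so $\|b(x)\|=2w$. Two words at Hamming distance $\delta$ are mapped to vectors at Euclidean distance $\sqrt{\delta/k}\le\lceil\delta/k\rceil$. Rounding and clipping preserve integer bounds on coordinate differences. Hence $b$ is odd and Lipschitz on $S$. The laws $\nu_S$ are consistent under restriction, since a uniformly random isometry restricts to a uniformly random isometry.

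To combine these laws we use Möbius inversion. A *tag* is a triple $(x,j,t)$ with $x\in Q_n$ and integers $1\le j\le2s$, $1\le t\le2w$. It is *true* for $b$ if $b_j(x)\ge t$. Order the tags by

$$(x,j,t)\preceq(x',j,t')\iff t\le t'-d(x,x').$$

Say that $(x,j,t)$ and $(x',j,t')$, possibly equal, *clash* if $t+t'>d(x,-x')$. For an odd Lipschitz map, the true tags are clash-free and are closed downwards among the tags over its domain.

Conversely, let $\Sigma$ be a clash-free down-set of tags. Let $b_j^+(x)$ be the largest $t$ with $(x,j,t)\in\Sigma$, or $0$ if there is none. The function $b_j^+$ is Lipschitz, and $b_j^+(x)+b_j^+(-x')\le d(x,x')$ whenever both terms are positive. So $b_\Sigma(x):=b^+(x)-b^+(-x)$ is an odd Lipschitz map on $Q_n$, whose set of true tags is $\Sigma$.

Let $A$ be a clash-free antichain, and let $z_A(b)$ be the indicator that all tags of $A$ are true. The down-set $\Sigma(A)$ generated by $A$ is clash-free, by the triangle inequality. Deleting elements of $A$ from it leaves a down-set. Writing $\delta_b$ for the unit mass at $b$, define

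$$\mu_A:=\sum_{B\subseteq A}(-1)^{|B|}\,\delta_{b_{\Sigma(A)\setminus B}}.$$

For a clash-free antichain $A'$, the integral $\int z_{A'}\,d\mu_A$ vanishes unless $A\subseteq A'\subseteq\Sigma(A)$. These inclusions force $A'=A$, in which case the integral is $1$. Set

$$\mu:=\sum_A\Big(\int z_A\,d\nu_S\Big)\mu_A,$$

where $A$ runs over the clash-free antichains whose words lie in some small set $S$. By consistency, the coefficient does not depend on the choice of $S$.

Fix a small set $S$. On integer-valued odd Lipschitz maps from $S$ to $[-2w,2w]^{2s}$, every function is a linear combination of products of indicators of tags over $S$. Each such product is zero or equals some $z_A$. Since $\mu$ and $\nu_S$ give the same integral to every $z_A$ over $S$, the marginal of $\mu$ on $S$ is $\nu_S$. This proves (ii) and shows that $\mu$ has mass $1$.

Finally, there are at most $2^{2sn}$ small sets, each carrying at most $16s^2w$ tags. So the total variation of $\mu$ is at most $2^{2sn}\cdot2^{16s^2w}\cdot2^{16s^2w}\le\Gamma$. □

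## 5. Bounds for Hamming and Kneser graphs

Fix $s,k,q$ as in Theorem 1.1 and set

$$D:=4s+32,\quad w:=20qs^2(2sD+1)^2,\quad L_0:=16s+3,\quad L_1:=20s+5,\quad\varepsilon:=\frac{10s^2}n.$$

We have $w=O(qs^6)$ and $L_0\log\Gamma=O(kq^2s^{15})$. Thus, for a suitable absolute constant $C$, condition (1.3) implies

$$n\ge32sw^2k,\qquad n\ge L_1\big(4kw(2L_1+5)\big)^8,\qquad3^{L_1}\big(1+2^{4s+1}\Gamma^{2L_0}\big)\varepsilon<1. \tag{5.1}$$

Let $\mu$ be the measure from Lemma 4.1.

Assume, for a contradiction, that $H^+(n,n-k)$ has no pseudo-homomorphism of order $s$ to $C_q$. Take the vectors $p_I$ from Lemma 2.1, and take $y$ and the vectors $v_I$ from Theorem 3.1. For $f:Q_n\to[-w,w]^D$ and $I\subseteq Q_n\times\mathbb Z_q$, put $f(I):=\{(f(x),c)\mid(x,c)\in I\}$. We let $v_{f(I)}$ and $y_{f(I)}$ be zero if $\|f(x)\|<w$ for some word $x$ occurring in $I$. Define

$$P(f):=\sum_{|I|\le s}p_I\otimes v_{f(I)},\qquad\text{so that}\qquad|P(f)|_2^2=\sum_{I,J}\langle p_I,p_J\rangle\,y_{f(I\cup J)}. \tag{5.2}$$

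The function $P$ is bounded, and each of its terms depends on at most $s$ values of $f$.

### 5.1. Towers

We build Lipschitz maps by two operations. First, if $a$ is odd and Lipschitz and $u\ge0$ is even and Lipschitz, then $x\mapsto[a(x)]_{u(x)}$ is odd and Lipschitz, with norm $\min(\|a(x)\|,u(x))$. Second, given several such pairs $(a_j,u_j)$, the sum $\sum_j[a_j]_{u_j}$ is odd and Lipschitz provided that

$$u_j(x)+u_{j'}(x')\le d(x,x')\quad\text{whenever } j\ne j' \text{ and both terms are positive}. \tag{5.3}$$

Indeed, (5.3) allows at most one positive $u_j$ at each word, and it gives the required bound for two words with different indices.

A *label* is an object of one of two kinds.

- A *plain label* is an odd Lipschitz map from $Q_n$ to $[-w,w]^8\times[-w,w]^{2s}\times[-w,w]^8$. It is *full* at $x$ if its value at $x$ has norm $w$.
- A *formal label* is a triple $(a,u,\iota)$. Here $a:Q_n\to[-w,w]^8$ is odd and Lipschitz, $u:Q_n\to[0,w]$ is even and Lipschitz, and $\iota$ is a *name*. It is *full* at $x$ if $\max(\|a(x)\|,u(x))=w$.

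Each name stands for an independent copy of $\mu$. Names are of two types, *inner* and *outer*, and several labels may carry the same name. A formal label $(0,w,\iota)$ is called *blank*. It is full everywhere.

A *tower* $T$ with $L$ levels consists of labels $\Lambda_0,\dots,\Lambda_{L-1}$ and an even *height function* $\tau:Q_n\to[0,L-1]$, such that $2w\tau$ is Lipschitz and

$$\Lambda_i\text{ is full at every } x \text{ with }\tau(x)<i+1. \tag{5.4}$$

Note that (5.4) is preserved when $\tau$ is increased.

Assign a map $b_\iota$ in the support of $\mu$ to every name, and replace each formal label $(a,u,\iota)$ by $(a,[b_\iota]_u,0)$. The corresponding *realization* of $T$ is

$$f:=\Big(\sum_{i\text{ even}}[\Lambda_i]_{\omega_i},\ \sum_{i\text{ odd}}[\Lambda_i]_{\omega_i}\Big),\qquad\omega_i:=2w\,(1-|\tau-i|)_+. \tag{5.5}$$

The functions $\omega_i$ of a given parity satisfy (5.3). Hence $f$ is an odd Lipschitz map from $Q_n$ to $[-w,w]^D$. Its value at any word involves at most two levels.

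Write $f_{b,b'}$ for the realization with maps $b$ assigned to the outer names and maps $b'$ to the inner names. Denoting products of copies of $\mu$ again by $\mu$, define

$$\Phi(T):=\int\Big|\int P(f_{b,b'})\,d\mu(b')\Big|_2^2\,d\mu(b)=\iiint\big\langle P(f_{b,b'}),P(f_{b,b''})\big\rangle\,d\mu(b)\,d\mu(b')\,d\mu(b''). \tag{5.6}$$

Since $\mu$ has mass $1$, we may also integrate over names that do not affect the realization. Let $N(L)$ be the supremum of $|\Phi(T)|$ over all towers with at most $L$ levels. It is finite.

**Lemma 5.1.** *If $T$ has no outer name, then $\Phi(T)\ge0$. If $T$ has no inner name, then $\Phi(T)=-1$.*

*Proof.* The first claim is clear from (5.6). For the second, set $y'_I:=\int y_{f_b(I)}\,d\mu(b)$. By (2.2) and (5.2), it suffices to show that $y'$ satisfies (2.1). Clearly $y'_\emptyset=1$.

Adjacent words $x,x'$ have $\|f_b(x)+f_b(x')\|\le1$. So $y_{f_b(I)}=0$ whenever $I$ contains a conflict.

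Given $x$, choose $i$ with $|\tau(x)-i|\le1/2$. Then $\omega_i(x)\ge w$, and $\Lambda_i$ is full at $x$. By Lemma 4.1(ii), $\|f_b(x)\|=w$ with probability one under the marginal at $x$. Hence $\sum_cy'_{\{(x,c)\}}=1$. □

**Lemma 5.2.** *Let $(T_J)$ be a family of towers indexed by the subsets $J$ of a finite set. Assume that for each word $x$ there is a set $R_x$ of at most $\kappa$ indices such that, for any assignment of maps to the names, the realization of $T_J$ at $x$ depends only on $J\cap R_x$. Then $\Phi(T_J)$ is a multilinear polynomial of degree at most $2s\kappa$ in the incidence vector of $J$.*

*Proof.* After we expand $P$, each term of (5.6) involves at most $2s$ words. □

### 5.2. Reducing the number of levels

**Lemma 5.3.** *We have $N(L_1)\le3^{L_1}N(L_0)$.*

*Proof.* Let $T$ have $L\le L_1$ levels. For a set $J$ of levels, obtain $T_J$ by replacing all labels outside $J$ with one and the same blank label. By Lemma 5.2, $\Phi(T_J)$ is a polynomial of degree at most $4s$ in the incidence vector of $J$. The coefficient of a monomial of degree $j$ is a signed sum of $2^j$ values at sets of size at most $j$. Therefore

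$$|\Phi(T)|\le3^L\max_{|J|\le4s}|\Phi(T_J)|.$$

Suppose that four consecutive levels $i-1,\dots,i+2$ of a tower carry the same blank label. Delete the levels $i+1$ and $i+2$, and replace $\tau$ by $\sigma\circ\tau$, where

$$\sigma(t):=\begin{cases}t&\text{if } t\le i,\\2i-t&\text{if } i\le t\le i+1,\\t-2&\text{if } t\ge i+1.\end{cases}$$

The map $\sigma$ has Lipschitz constant $1$. Condition (5.4) still holds at the lower levels, since $\sigma(t)<i-1$ implies $\sigma(t)=t$. It holds at the upper levels, since $\sigma(t)\ge t-2$. By (5.5) the realizations are unchanged, and so is $\Phi$.

Apply this step repeatedly to $T_J$, where $|J|\le4s$. We reach a tower with at most $4s+3(4s+1)=L_0$ levels. □

### 5.3. Random extensions of a tower

A *probe* is the random odd Lipschitz map

$$g(x):=\Big[\frac1{2k}\big(\langle a_1,x\rangle,\dots,\langle a_8,x\rangle\big)\Big]_w,$$

where $a_1,\dots,a_8$ are independent uniform elements of $Q_n$. Its *hole* is the symmetric set $\{x\mid\|g(x)\|<w\}$.

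Let $T$ be a tower with $L$ levels and height $\tau$. Let $g_0,\dots,g_m$ be independent probes, with holes $U_0,\dots,U_m$. We define a tower $T'$ with $L+m+1$ levels as follows.

- The first $L$ labels are those of $T$.
- For $1\le l\le m$, level $L-1+l$ carries either the plain label $(g_l,0,0)$ or a blank label.
- The top level $L+m$ carries a blank label.
- The height is $\tau':=\max(\tau,\zeta)$, where

$$\zeta(x):=\max_{0\le l\le m}\Big(L+l-\frac{d(x,U_l)}{2w}\Big)_+. \tag{5.7}$$

The blank levels and their names are fixed before the probes are drawn. Condition (5.4) holds because $\tau'\ge L+l$ on $U_l$. We call $T'$ a *random extension* of $T$.

**Lemma 5.4.** *If $T'$ is a random extension of $T$ with at most $L_1$ levels, then*

$$|\mathbb E\,\Phi(T')-\Phi(T)|\le\varepsilon N(L_1).$$

*Proof.* We superpose many independent extensions. Take $n^3$ independent copies $(g^j_0,\dots,g^j_m)$ of the sequence of probes. Let $\zeta_j$ be the function (5.7) for copy $j$, let $Z_j$ be the union of its holes, and put

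$$u_j(x):=\min\Big(4w,\ \big(2w(L_1+2)-d(x,Z_j)\big)_+\Big).$$

Thus $u_j=4w$ wherever $\zeta_j>0$.

If $u_j(x)>0$, then for one of the probes of copy $j$ all eight numbers $|\langle a_i,x\rangle|$ are less than $2kw(2L_1+5)$. A sum of $n$ independent signs takes any given value with probability at most $n^{-1/2}$. By (5.1), we obtain for each fixed $x$

$$\Pr[u_j(x)>0]\le L_1\big(4kw(2L_1+5)\big)^8n^{-4}\le n^{-3}.$$

Call the outcome *good* if every word $x$ has $u_j(x)>0$ for fewer than $n$ indices $j$. The probability that it is not good is at most

$$2^n\binom{n^3}nn^{-3n}\le\frac{2^n}{n!}\le\frac1n.$$

For $J\subseteq\{1,\dots,n^3\}$ and $j\in J$, set

$$e_j:=\tfrac12\Big(u_j-\max_{j'\in J\setminus\{j\}}u_{j'}\Big)_+.$$

These functions are even and Lipschitz, with values in $[0,2w]$. They satisfy (5.3): if $j\ne j'$ and $e_j(x),e_{j'}(x')>0$, then

$$2e_j(x)+2e_{j'}(x')\le u_j(x)-u_{j'}(x)+u_{j'}(x')-u_j(x')\le2d(x,x').$$

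Define $T_J$ like $T'$, with two changes. Its height is $\max(\tau,\max_{j\in J}\zeta_j)$, and each label $(g_l,0,0)$ is replaced by the formal label

$$\Big(\sum_{j\in J}[g^j_l]_{e_j},\ \ \min\big(w,\ 2w-\max_{j\in J}e_j\big),\ \ \iota\Big), \tag{5.8}$$

where $\iota$ is a new outer name.

To check (5.4), let $x$ have height less than $L+l$. Then $\|g_l^j(x)\|=w$ for all $j\in J$. If some $e_j(x)\ge w$, the first entry of (5.8) has norm $w$ at $x$. Otherwise the second entry equals $w$ at $x$. So $T_J$ is a tower, and $|\Phi(T_J)|\le N(L_1)$.

The new levels contribute to (5.5) only at words where some $\zeta_j$ ($j\in J$) is positive. Hence $T_\emptyset$ has the same realizations as $T$. For $J=\{j\}$ we have $e_j=2w$ at all such words. So $T_{\{j\}}$ has the same realizations as the extension $T'$ built from copy $j$.

The realization of $T_J$ at $x$ depends only on the indices $j\in J$ with $u_j(x)>0$. For a good outcome, Lemma 5.2 shows that $\Phi(T_J)$ has degree at most $2sn$. Let $\phi(t)$ be its average when each index belongs to $J$ independently with probability $t$. Then $\phi$ is a polynomial of degree at most $2sn$, bounded in absolute value by $N(L_1)$ on $[0,1]$.

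Markov's inequality states that a real polynomial of degree at most $\kappa$, bounded in absolute value by $M$ on $[0,1]$, has derivative bounded by $2\kappa^2M$ there. It gives

$$\Big|\frac1{n^3}\sum_j\big(\Phi(T_{\{j\}})-\Phi(T)\big)\Big|=\frac{|\phi'(0)|}{n^3}\le\frac{8s^2}n\,N(L_1).$$

For any other outcome the left side is at most $2N(L_1)$. Taking expectations gives the bound $(8s^2+2)N(L_1)/n\le\varepsilon N(L_1)$. □

### 5.4. Proofs of the main results

*Proof of Theorem 1.1.* Write $N:=N(L_1)$. A tower with a single blank level and an outer name shows that $N\ge1$, by Lemma 5.1.

Let $T$ be any tower with $L\le L_0$ levels. Let $T'$ be its random extension with $m:=4s+1$, in which all the labels $(g_l,0,0)$ are used and the top label has a new inner name. By Lemma 5.4,

$$|\Phi(T)|\le|\mathbb E\,\Phi(T')|+\varepsilon N. \tag{5.9}$$

We first remove the names of $T$. Let $\beta=(b_\iota)$ assign maps in the support of $\mu$ to these names. Obtain $T'_\beta$ from $T'$ by replacing every formal label $(a,u,\iota)$ of $T$ with the plain label

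$$\big(a,\ [b_\iota]_u,\ [g_0]_{\min(u,\,2w-\|b_\iota\|)}\big). \tag{5.10}$$

This is again a tower. Indeed, suppose that the label is at level $i<L$ and that $\tau'(x)<i+1$. Then $x\notin U_0$, and either $\|a(x)\|=w$ or $u(x)=w$. In the latter case, the second block of (5.10) has norm $w$ if $\|b_\iota(x)\|\ge w$, and the third block has norm $w$ otherwise.

The only name in $T'_\beta$ is the inner name at the top. Let $P_\beta$ be the integral of $P$ over its realizations, so that $\Phi(T'_\beta)=|P_\beta|_2^2$.

The third block of (5.10) vanishes wherever $\|b_\iota\|=2w$. Each term of (5.6) involves at most $2s$ words. By Lemma 4.1(ii), inserting the third block therefore does not change the integral. With $b$ ranging over the assignments to the outer names of $T$, and $b',b''$ over those to its inner names, we get

$$\Phi(T')=\iiint\big\langle P_{(b,b')},P_{(b,b'')}\big\rangle\,d\mu(b)\,d\mu(b')\,d\mu(b'').$$

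At most $2L_0$ copies of $\mu$ occur here. Taking expectations over the probes and using the Cauchy–Schwarz inequality,

$$|\mathbb E\,\Phi(T')|\le\Gamma^{2L_0}\max_\beta\mathbb E\,\Phi(T'_\beta). \tag{5.11}$$

Next we fix $\beta$ and estimate $\mathbb E\,\Phi(T'_\beta)$. For $B\subseteq\{1,\dots,m\}$, obtain $T^B$ from $T'_\beta$ by replacing the labels $(g_l,0,0)$, $l\in B$, with blank labels having an outer name. The height is not changed. By Lemma 5.2, $\Phi(T^B)$ has degree at most $4s<m$ in the incidence vector of $B$. Hence

$$\Phi(T'_\beta)=\Phi(T^\emptyset)=\sum_{B\ne\emptyset}(-1)^{|B|+1}\,\Phi(T^B). \tag{5.12}$$

Let $B\ne\emptyset$ and $i:=\min B$, and condition on $g_0,\dots,g_{i-1}$. Consider the first $L+i$ labels of $T^B$. The last of them is blank, so none of them involves $g_i,\dots,g_m$. Equip them with the height obtained from $\tau'$ by keeping only the terms $l<i$ in (5.7). This gives a tower $T^*$ without inner names, so $\Phi(T^*)=-1$ by Lemma 5.1.

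Moreover, $T^B$ is a random extension of $T^*$ by the independent probes $g_i,\dots,g_m$, and it has at most $L_0+4s+2=L_1$ levels. Lemma 5.4 thus gives $|\mathbb E\,\Phi(T^B)+1|\le\varepsilon N$. The coefficients in (5.12) sum to $1$, and therefore

$$\mathbb E\,\Phi(T'_\beta)\le-1+2^m\varepsilon N\le2^{4s+1}\varepsilon N. \tag{5.13}$$

Combining (5.9), (5.11) and (5.13), and taking the supremum over $T$, we obtain

$$N(L_0)\le\big(1+2^{4s+1}\Gamma^{2L_0}\big)\varepsilon N.$$

Lemma 5.3 and (5.1) now give $N\le3^{L_1}N(L_0)<N$, since $1\le N<\infty$. This contradiction proves the theorem. □

*Proof of Corollary 1.2.* Apply Theorem 1.1 with $q=3$ and restrict to $G$. By Section 2.1, $\Psi^{(s)}(G)\le3$. A graph containing an odd cycle has $\overline\vartheta(G)>2$ [15], so (1.2) gives $\Psi^{(s)}(G)\ge3$. The graph $K(2r+k,r)$ is a subgraph of $H^+(n,n-k)$, and its chromatic number is $k+2\ge3$ by [14]. □

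*Proof of Corollary 1.3.* Let $C_q$ be an odd cycle in $F$. Apply Theorem 1.1 with $k=t$ and $n=2r+k$ large enough. Then restrict to $K(n,r)$ and extend by zeros to $F$. □

**Remarks.** For fixed $k\ge2$, Corollary 1.2 shows that order $\Omega((\log r)^{1/15})$ is needed to certify $\chi(K(2r+k,r))\ge4$. We do not expect this rate to be sharp. The exponential threshold (1.3) is governed by the total variation in Lemma 4.1, and it lies far beyond the instances computed in [8].

The theorem says nothing about $k$ much larger than $\log n$. Some restriction on $k$ is necessary, since $\overline\vartheta(K(n,r))=n/r$ exceeds $3$ when $k>n/3$. We leave open the largest $k$ for which a given order returns the value $3$.
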